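\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\Dt}{\widetilde{\Delta}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}

\begin{document}
\title{When random sub-sampling separates motion from anatomy in self-supervised MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-supervised methods such as Robust SSDU learn to reconstruct Magnetic Resonance (MR) images from noisy, sub-sampled scans of a subject who keeps still. We ask what can be learned when every training scan has moved and the distribution of the motion is unknown. If the scans are fully sampled in a fixed order, motion cannot be told from anatomy. We show that prospective random sub-sampling can remove this ambiguity, because skipping a readout changes the times of all later readouts. Suppose that the image and the motion are bounded and independent, and that the motion, rigid or not, acts through known linear families of operators that single readouts of some reference image distinguish. Then, for generic distributions, the scans determine both the clean image distribution and the motion distribution, with no parametric or stationarity assumption, and the optimal supervised reconstruction can be learned consistently. We also give two training losses with polynomial sample cost. The first learns the optimal supervised estimate of a translational trajectory from a subset of the readouts, when the steps are exchangeable and each readout locates the object without wrap-around. The second learns the optimal leave-one-out detector of arbitrary motion events that occur independently at a constant rate. Finally, we show that matching supervised training in k-space error can require a number of scans exponential in the squared displacement, even for known Gaussian motion, and we give an unbiased loss for such motion whose variance has the same exponential order.
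\end{abstract}

\section{Introduction}

A Magnetic Resonance Imaging (MRI) scanner measures the Fourier transform of an image, known as k-space, one readout at a time. Scans can be shortened by skipping readouts and recovering the image with a neural network. Reference images for training are often unavailable, which has motivated methods that train on the measurements alone \cite{yaman,mc23,survey}.

Millard and Chiew's Robust SSDU \cite{rssdu} combines Self-Supervised Learning via Data Undersampling (SSDU) \cite{yaman} with Noisier2Noise \cite{moran}, so that the training scans may be both noisy and sub-sampled. Their paper closes by asking whether the framework extends to errors such as physiological motion, whose distribution may itself have to be learned. The question matters most for subjects who cannot keep still, since learned motion correction usually starts from motion-free images \cite{levac,klug}.

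Motion presents an obstacle that noise of known variance does not. A motion-corrupted k-space is also the exact k-space of some other, motionless object. If nothing is assumed about the images, the artifacts can be explained as anatomy. The same ambiguity is known in the alignment of serial sections as the banana problem \cite{malandain}.

This paper shows that the sampling mask can break the ambiguity. A skipped readout takes no time, so a random mask also randomizes \emph{when} each readout is acquired. The anatomy depends on the position in k-space and the motion depends on time. The mask is therefore a randomized experiment that distinguishes them, and sub-sampled scans contain information that no number of fully sampled scans can supply.

Our main result, Claim~\ref{c:main}, is that the scans determine the distributions of both the clean image and the motion, and hence the optimal supervised reconstruction. It assumes that the motion is bounded, is independent of the image and lies in known linear families of operators. It also needs two rank conditions, which hold generically when single readouts of a reference image distinguish those operators (Claim~\ref{c:gen}). The dependence of the motion across time is arbitrary. We then ask what can be learned from polynomially many scans. Under the assumptions in Table~\ref{tab}, one can learn how far and when the subject moved (Claims~\ref{c:traj} and~\ref{c:det}). The k-space estimate with minimum mean squared error can be exponentially more expensive (Claim~\ref{c:cost}).

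The closest identifiability results treat known operators \cite{sensing}, or unobserved operators with a known distribution \cite{bora}. An unknown operator distribution can be learned when clean images are available \cite{double}. Both distributions are unknown in \cite{gassiat}, for additive noise with independent components, and moments are used in \cite{abbe} to recover one signal and the distribution of one global shift. Incoherent orderings have been used to improve motion estimation within a scan \cite{disorder}; here the order is fixed. To our knowledge, it has not previously been shown that image and motion distributions can be identified together from motion-corrupted scans alone.

\subsection{Notation}

We divide k-space into $q$ \emph{shots}, numbered in acquisition order. A shot is a set of samples acquired at one time, such as a line on all coils. Treating complex numbers as real pairs, the clean k-space is $X=(X_1,\ldots,X_q)\in\R^{qd}$, and $E_j$ is the matrix with $E_jX=X_j$. The mask $\Omega$ contains each $j$ independently with probability $p_j\in(0,1)$. The noise $N$ is white Gaussian with known variance $\sigma^2>0$. The mask and the noise are independent of each other, of the image and of the motion. A scan $Y$ consists of $\Omega$ and the acquired shots, and the training set consists of $n$ independent scans.

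A translation by $\delta$ acts on a shot through the unitary map $U(\delta)$, which multiplies the sample at frequency $k$ by $e^{-ik\cdot\delta}$. The field of view has length $2\pi$.

\section{Theory: background}

Without motion, $Y_j=X_j+N_j$ for $j\in\Omega$. Robust SSDU draws a second mask $\Lambda$, with independent inclusion probabilities $\widetilde p_j<1$, and further noise $\Nt$ with variance $\alpha^2\sigma^2$. The network input is $\Yt_j=Y_j+\Nt_j$ for $j\in\Lambda\cap\Omega$. It is convenient to absorb the weighting and correction of \cite{rssdu} into a target,
\begin{equation}
Z_j=\begin{cases}
Y_j-\Nt_j/\alpha^2, & j\in\Lambda\cap\Omega,\\
\dfrac{1-p_j\widetilde p_j}{p_j(1-\widetilde p_j)}\,Y_j, & j\in\Omega\setminus\Lambda,\\
0, & j\notin\Omega.
\end{cases}
\label{e:Z}
\end{equation}

\begin{result}\label{r:ssdu}
In the absence of motion, $\E[Z\,|\,\Yt,X]=X$.
\end{result}
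\begin{proof}
This is a form of Claim 3 of \cite{rssdu}; see also \cite{pang}. The Gaussian vectors $N-\Nt/\alpha^2$ and $N+\Nt$ are uncorrelated, hence independent. The weight in the second line of \eqref{e:Z} is the reciprocal of $\PP[j\in\Omega\,|\,j\notin\Lambda\cap\Omega]$.
\end{proof}

A target with the correct conditional mean can replace the ground truth in an $\ell_2$ loss, since the two expected losses differ by a constant \cite{lehtinen}. We use this principle throughout.

\section{Theory: proposed methods}

With motion, the measurement model is
\begin{equation}
Y_j=A_{t(j),j}X+N_j,\qquad j\in\Omega.
\label{e:model}
\end{equation}
Here $t(j)$ is the time at which shot $j$ is acquired. The random matrix $A_{t,j}$ moves the object to its state at time $t$ and then reads shot $j$. The array $A=(A_{t,j})$ is never observed. We define $X$ to be the object at the start of the scan, so that $A_{1,j}=E_j$. The supervised benchmark is $\E[X|Y]$, and the \emph{excess error} of an estimate $\hat X$ is $\E\|\hat X-\E[X|Y]\|^2$.

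Consider first the case where $t(j)$ does not depend on the mask. This includes fully sampled scans, and scans that are sub-sampled retrospectively.

\begin{claim}\label{c:fixed}
Suppose that $t(j)$ is deterministic, and let $X'_j=A_{t(j),j}X$. The motionless model with image $X'$ produces the same distribution of scans as \eqref{e:model}. For any training method and any $n$, the excess error in one of the two models is at least $\frac14\E\|\E[X-X'|Y]\|^2$.
\end{claim}
\begin{proof}
Both models give $Y_j=X_j'+N_j$. The two excess errors are therefore squared distances from the same random estimate to $\E[X|Y]$ and to $\E[X'|Y]$, and the triangle inequality applies.
\end{proof}

By Result~\ref{r:ssdu}, Robust SSDU targets $\E[X'|\Yt]$ on such data. It retains the artifacts and extends them to the missing shots. The rest of this paper considers \emph{prospective} sub-sampling, for which
\begin{equation}
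t(j)=t_\Omega(j)=|\Omega\cap\{1,\ldots,j\}|.
\label{e:clock}
\end{equation}

\subsection{Identifying the image and motion distributions}

Let $\Hc_j$ be a known linear space of $d\times qd$ matrices that contains $E_j$. We call a model \emph{admissible} if $X$ and $A$ are independent, both are bounded by a known constant, $A_{t,j}\in\Hc_j$ and $A_{1,j}=E_j$. The distributions of $X$ and $A$ are otherwise arbitrary.

For a multi-index $\nu=(\nu_1,\ldots,\nu_q)$ with total $|\nu|$, and a mask $\omega$ that contains its support, define
\begin{equation}
M_r=\E[X^{\otimes r}],\qquad
T_{\omega,\nu}=\E\Big[\bigotimes_{j\in\omega}A_{t_\omega(j),j}^{\otimes\nu_j}\Big],\qquad
\Tc_\nu=\operatorname{span}\Big\{\bigotimes_jB_j^{\otimes\nu_j}:B_j\in\Hc_j\Big\}.
\end{equation}
The pair $(\omega,\nu)$ is \emph{anchored} if $\nu$ is non-zero at the first shot of $\omega$. We use two rank conditions.
\begin{itemize}
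\item[(C1)] For every $\nu$, the only $T\in\Tc_\nu$ with $TM_{|\nu|}=0$ is zero.
\item[(C2)] For every $r\geq1$, the only symmetric $r$-tensor $M$ with $T_{\omega,\nu}M=0$ for all anchored pairs with $|\nu|=r$ is zero.
\end{itemize}
Condition (C1) concerns only the images, and says that a change in the motion is visible on them. Condition (C2) concerns only the motion, and says that it erases no moment of the image.

\begin{claim}\label{c:main}
Consider an admissible model with timing \eqref{e:clock} that satisfies (C1) and (C2).
\begin{enumerate}
\item Every admissible model with the same distribution of scans has the same distribution of $X$ and, for each mask $\omega$, the same distribution of $(A_{t_\omega(j),j})_{j\in\omega}$.
\item There is a training method, using only the scans, $\sigma$, the $p_j$, the $\Hc_j$ and the bound, whose excess error tends to zero as $n\to\infty$.
\end{enumerate}
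\end{claim}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

The competing model need not satisfy either condition, and the limit in part 2 is the benchmark for the whole scan, with no shots held out. No scan needs to contain two shots in the same pose.

The proof alternates between the two unknown distributions. Any image moment of order $r$ can be observed with one of its factors acquired first. That factor has not moved, so the observation involves the motion only to order $r-1$, which the induction has already determined. Once the image moments of order $r$ are known, the later shots reveal the motion to order $r$.

Neither condition can simply be dropped. If the shots of $X$ have independent uniform phases, then phase errors leave no trace in the data, although they change $\E[X|Y]$. If the phase errors are independent and uniform, then the dependence between the phases of different shots is lost. The next claim shows that failures of this kind are exceptional.

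\begin{claim}\label{c:gen}
Let $x^\circ$ be an image such that
\begin{equation}
Bx^\circ\neq0\quad\text{for every $j$ and every non-zero }B\in\Hc_j.
\label{e:ref}
\end{equation}
Consider a one-parameter family of image distributions whose moments are real analytic on an interval, and which includes the point mass at $x^\circ$. Then (C1) holds for all but countably many members. Likewise, (C2) holds for all but countably many members of any such family of motion distributions that includes the motionless one.
\end{claim}
\begin{proof}
See Appendix~\ref{a:gen}.
\end{proof}

This is the sense in which we use the word ``generic". For instance, take any bounded image distribution whose mean satisfies \eqref{e:ref}, and rescale its deviation from the mean. Take any bounded random trajectory on which the operators depend analytically, and rescale its amplitude. Both conditions hold outside countable sets of scale factors. Examples of \eqref{e:ref} include the following.
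\begin{itemize}
\item For translations of any size in any direction, combined with arbitrary gain and phase errors, $\Hc_j$ consists of the complex diagonal multipliers of shot $j$. The condition is that $x^\circ$ has no zero sample.
\item For linear combinations of at most $d$ given warps, rigid or not, including the identity, it suffices that the warped copies of $x^\circ$ are linearly independent on each shot.
\item Suppose that each sample is replaced by an arbitrary combination of $w$ neighboring samples, with the same coefficients on all coils. The condition is that the coil vectors of $x^\circ$ at those $w$ locations are linearly independent.
\end{itemize}

For translations that stay within the field of view there are no exceptions. If a shot $y$ contains samples separated by a unit coordinate vector $e$, define its \emph{centroid} along $e$ by the autocorrelation phase \cite{ahn},
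\begin{equation}
c(y)=\arg\sum_k y(k)\overline{y(k+e)}\in(-\pi,\pi],
\label{e:centroid}
\end{equation}
where the sum includes the coils. Then $c(U(\delta)y)=c(y)+e\cdot\delta$ modulo $2\pi$. A Cartesian line has a centroid along the readout direction only, and a shot that covers a band or plane has one along each of its axes. A centroid mixes motion with the unknown anatomy, so it is not by itself a measurement of motion.

\begin{claim}\label{c:conf}
Consider the admissible models in which the motion is a translation $\delta_t$, with $\delta_1=0$, along axes for which every shot has a centroid. Suppose that, almost surely, these centroids of the clean shots are defined, and that they and the coordinates of $\delta_t$ lie in $(-\pi/2,\pi/2)$. Within this class, the distribution of scans determines the distributions of $X$ and $(\delta_t)_{t\leq q}$, without (C1) or (C2).
\end{claim}
\begin{proof}
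See Appendix~\ref{a:conf}.
\end{proof}

\subsection{A self-supervised loss for the trajectory}

A navigator measures motion by acquiring the same shot at two times \cite{ehman}. Under \eqref{e:clock}, a shot is acquired once, but at either of two times, depending on its neighbors. Inverse probability weighting \cite{ht} turns this into a navigator in expectation.

In this section $p_j=p$, and the motion is a square-integrable translation $\delta_t$ with $\delta_1=0$ and steps $\Delta_t=\delta_{t+1}-\delta_t$. It may depend on the image. Fix an axis $e$ along which every shot has a centroid.

Call the shots acquired at times $1,4,7,\ldots$ \emph{markers}. The $L$ positions strictly between markers $b$ and $b+1$ form block $b$. It contains exactly two acquired shots, at times $3b-1$ and $3b$. Number its positions $1,\ldots,L$, let $u<v$ be the acquired ones, and let $c_u$ and $c_v$ be their measured centroids. The block is \emph{open} if $L\geq3$, in which case we define
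\begin{equation}
\zeta_b=\frac{3}{L-2}\big[(L-v)\,c_v-(u-1)\,c_u\big].
\label{e:zeta}
\end{equation}
Let $b_1<b_2<\cdots$ be the open blocks, with $b_0=0$ and $\tau_i=3b_i+1$. The network input $\Yt$ consists of the positions of all markers and the shots acquired at times $\tau_0,\tau_1,\ldots$. The targets are
\begin{equation}
z_i=\sum_{l=1}^{i}(\tau_l-\tau_{l-1})\,\zeta_{b_l}.
\end{equation}
Training minimizes the average of $q^{-1}\sum_i(f_i(\Yt)-z_i)^2$. The supervised risk is $R(f)=q^{-1}\E\sum_i(f_i(\Yt)-e\cdot\delta_{\tau_i})^2$. We measure wrap-around by
\begin{equation}
\eta=\E\max_{j,t}\big|c\big(U(\delta_t)(X_j+N_j)\big)-c(X_j+N_j)-e\cdot\delta_t\big|.
\end{equation}
The quantity inside the expectation is zero unless a noisy centroid crosses the edge of the field of view.

\begin{claim}\label{c:traj}
Suppose that the steps are exchangeable given $X$. Then
\begin{equation}
\E\max_i\big|\E[z_i-e\cdot\delta_{\tau_i}\,|\,\Yt]\big|\leq3q\eta.
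\label{e:bias}
\end{equation}
If $\hat f$ minimizes the training loss over a finite class $\mathcal F$ with outputs in $[-\pi,\pi]$, then with probability at least $1-\gamma$,
\begin{equation}
R(\hat f)\leq\min_{f\in\mathcal F}R(f)+14\pi^2q\sqrt{\frac{2\log(2|\mathcal F|/\gamma)}{n}}+12\pi q\eta.
\label{e:oracle}
\end{equation}
\end{claim}
\begin{proof}
See Appendix~\ref{a:traj}.
\end{proof}

Exchangeability allows any mixture of drift, diffusion and sudden jumps, with a different step distribution for each subject. That distribution may be correlated with the anatomy, and the method never estimates it.

\subsection{A self-supervised loss for arbitrary motion events}

We now remove all geometric structure. Let $X^0=X,X^1,X^2,\ldots$ be a random sequence of k-spaces with any joint distribution. After each acquired shot, the subject advances to the next element with probability $\lambda<1$, independently of everything else. Each shot reads the current element. This allows non-rigid motion, through-plane motion and changes of contrast.

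Fix $j$, and let $Y^{-j}$ be the scan with both shot $j$ and the $j$th entry of the mask hidden. We propose training a network to predict the hidden mask entry, using the loss $(\hat\rho(Y^{-j})-\mathbf 1_{j\in\Omega})^2$. The population minimizer is $\rho=\PP[j\in\Omega\,|\,Y^{-j}]$, which would equal $p_j$ for a motionless subject. At inference we apply the correction
\begin{equation}
g(\rho)=(1-\lambda)\,\frac{p_j}{1-p_j}\,\frac{1-\rho}{\rho}.
\end{equation}

\begin{claim}\label{c:det}
Let $S$ be the event that the subject does not advance immediately after shot $j$. Then $\rho\geq p_j(1-\lambda)$ and
\begin{equation}
\PP[S\,|\,Y^{-j},\,j\in\Omega]=g(\rho).
\end{equation}
If $\hat\rho$ has values in $[p_j(1-\lambda),1]$ and its expected loss exceeds the minimum by $\varepsilon$, then
\begin{equation}
\E\big[(g(\hat\rho)-g(\rho))^2\,\big|\,j\in\Omega\big]\leq\frac{\varepsilon}{p_j^3(1-p_j)^2(1-\lambda)^2}.
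\end{equation}
\end{claim}
\begin{proof}
See Appendix~\ref{a:det}.
\end{proof}

The bound does not depend on the image size or on the number of events per scan. The rate $\lambda$ only rescales $g$, so it is not needed to rank shots. The identity is related to Robbins' formula \cite{robbins} and to learning from positive and unlabeled data \cite{elkan}. The scans that skip shot $j$ serve as the positive examples, because a shot that takes no time leaves no time to move.

\subsection{The cost of the k-space loss}

It remains to ask whether a loss as cheap as Robust SSDU could target $X$ directly. Let $p_j=p$, and let the motion be a translation whose steps are independent $\mathcal N(0,s^2I)$ vectors, independent of $X$, with $s$ known. Let $\kappa$ be the largest frequency magnitude and assume $s\kappa\leq1$. Then
\begin{equation}
D^2=pqs^2\kappa^2
\end{equation}
is proportional to the mean squared displacement over a scan, in pixels.

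Robust SSDU can be extended to this model by adding further motion. Let $\Omega'$ be $\Omega$ without its first element. Draw independent Gaussian steps $\Dt_i$ with covariance $s^2I$ for $i\in\Omega'$ and $2s^2I$ for all other positions. With $\Yt$ and $Z$ formed from the scan as in \eqref{e:Z}, set
\begin{equation}
\Yt'_j=U\Big(\sum_{i\leq j}\Dt_i\Big)\Yt_j,\qquad
Z'_j=W_j\,U\Big(-\sum_{i\leq j,\,i\in\Omega'}\Dt_i\Big)Z_j,
\label{e:further}
\end{equation}
where $W_j$ multiplies frequency $k$ by $\exp(s^2|k|^2(t(j)-1))$. The input $\Yt'$ consists of $\Lambda\cap\Omega$ and the corresponding shots.

\begin{claim}\label{c:cost}
In this model, the following hold.
\begin{enumerate}
\item For every square-integrable $X$, we have $\E[Z'\,|\,\Yt',X]=X$ and $\E\|Z'\|^2\leq e^{7D^2}\E\|Z\|^2$.
\item Let $q$ be a multiple of three, let the translation be along the readout, and let every shot have the same readout frequencies, including $\kappa$. There is a family of admissible models, indexed by a random parameter and almost surely satisfying (C1) and (C2), with the following property. The samples at frequency $\kappa$ in the last $q/3$ shots have modulus one and are recovered exactly after training on one clean image. Every method trained on $n$ scans has mean squared error per such sample, averaged over the family, of at least
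\begin{equation}
1-12(2n+3)\,e^{-D^2/15}.
\end{equation}
\end{enumerate}
\end{claim}
\begin{proof}
See Appendix~\ref{a:cost}.
\end{proof}

Returning zero has error one. The exponential growth in part 1 therefore cannot be removed by a better loss or architecture, although the constants in the two exponents differ.

\begin{table}[t]
\centering
\caption{What can be learned from scans that have all moved.}
\label{tab}
\begin{tabular}{l|p{62mm}|p{62mm}}
\textsc{Claim} & \textsc{Main assumptions} & \textsc{Conclusion}\\ \hline\hline
\ref{c:fixed} & Timing independent of the mask & Motion is confounded with anatomy\\ \hline
\ref{c:main}, \ref{c:gen} & Bounded independent motion in known linear families; (C1), (C2) & Both distributions and $\E[X|Y]$ are identified\\ \hline
\ref{c:conf} & Independent translations; confined centroids & Both distributions are always identified\\ \hline
\ref{c:traj} & Exchangeable translation steps; small $\eta$ & Supervised trajectory estimate from $\Yt$, at polynomial cost\\ \hline
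\ref{c:det} & Arbitrary events at a constant rate & Supervised event probability from $Y^{-j}$\\ \hline
\ref{c:cost} & Known Gaussian translation steps & Worst-case k-space cost is exponential in $D^2$
\end{tabular}
\end{table}

\section{Discussion and conclusions}

In \cite{rssdu}, fully sampled training data is the easier case. With unknown motion the order can be reversed: by Claims~\ref{c:fixed} and~\ref{c:main}, a model that is not identifiable from fully sampled scans can be identifiable from sub-sampled ones. This has a consequence for experiments. Applying masks to a fully sampled archive of moving subjects leaves the acquisition times unchanged, so it cannot reproduce the effects described here.

Claim~\ref{c:main} gives no rate and no efficient algorithm. Its proof uses masks that start late in k-space, which are exponentially rare, and Claim~\ref{c:cost} shows that some exponential cost is unavoidable. That cost comes from the fixed order. Suppose that a training scan begins with one extra shot at an independent, uniformly random position. Zero-filling this shot and multiplying by $q$ gives an unbiased target for $X$ given the rest of the scan, whatever the subsequent motion. This is an instance of the principle in \cite{lehtinen}, and is the natural remedy when the protocol can be changed.

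The two inexpensive losses have narrower aims. Claim~\ref{c:traj} uses at most about a third of the shots as input, and $\eta$ is small only if every shot has enough signal to locate the object. Claim~\ref{c:det} detects events but does not undo them. We have not obtained a polynomial guarantee for correcting rotations or non-rigid motion in a fixed order. Condition \eqref{e:ref} also limits each $\Hc_j$ to dimension $d$, and we do not know how far this can be relaxed. All results are theoretical, and none of the losses has been evaluated on scanner data.

\section{Appendices}

\subsection{Proof of Claim~\ref{c:main}}\label{a:main}

Every mask $\omega$ has positive probability, and the Gaussian characteristic function has no zeros. The distribution of scans therefore determines the distribution of the noise-free shots $(A_{t_\omega(j),j}X)_{j\in\omega}$. By the independence of $A$ and $X$, their moments are
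\begin{equation}
\E\Big[\bigotimes_{j\in\omega}(A_{t_\omega(j),j}X)^{\otimes\nu_j}\Big]=T_{\omega,\nu}M_{|\nu|}.
\end{equation}
If primes denote a second admissible model with the same distribution of scans, then
\begin{equation}
T_{\omega,\nu}M_{|\nu|}=T'_{\omega,\nu}M'_{|\nu|}\quad\text{for all }(\omega,\nu).
\label{e:equal}
\end{equation}
We show by induction on $r$ that $M_r=M'_r$, and that $T_{\omega,\nu}=T'_{\omega,\nu}$ whenever $|\nu|=r$. For $r=0$ all these quantities equal one. Assume the statement for all orders below $r$.

\emph{Step 1 (the image).} Let $(\omega,\nu)$ be anchored with $|\nu|=r$. Let $i=\min\omega$, and let $\nu^-$ be $\nu$ with its $i$th entry set to zero. Since $A_{1,i}=E_i$ is deterministic,
\begin{equation}
T_{\omega,\nu}=E_i^{\otimes\nu_i}\otimes T_{\omega,\nu^-},
\end{equation}
and likewise for the second model. As $|\nu^-|<r$, the induction hypothesis gives $T_{\omega,\nu}=T'_{\omega,\nu}$. By \eqref{e:equal}, $T_{\omega,\nu}(M_r-M'_r)=0$ for every anchored pair of order $r$. Condition (C2) gives $M_r=M'_r$.

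\emph{Step 2 (the motion).} For any pair of order $r$, \eqref{e:equal} now reads $(T_{\omega,\nu}-T'_{\omega,\nu})M_r=0$. The difference belongs to $\Tc_\nu$, so it vanishes by (C1).

The entries of the $T_{\omega,\nu}$ include all mixed moments of $(A_{t_\omega(j),j})_{j\in\omega}$. A distribution with bounded support is determined by its moments, which proves part 1.

For part 2, let $\Theta$ be the set of admissible pairs of distributions. It is compact and metrizable under weak convergence, and the distribution $Q_\vartheta$ of a scan is continuous in $\vartheta\in\Theta$. From a fixed dense sequence in $\Theta$, choose the first $\hat\vartheta_n$ for which the bounded Lipschitz distance from $Q_{\hat\vartheta_n}$ to the empirical distribution is within $1/n$ of its infimum. Empirical distributions converge weakly almost surely, so $Q_{\hat\vartheta_n}$ converges to the true distribution of scans. Every limit point of $\hat\vartheta_n$ is thus covered by part 1.

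We reconstruct with $f_{\hat\vartheta_n}$, where
\begin{equation}
f_\vartheta(\omega,y)=\frac{\E_\vartheta[X\,\ell]}{\E_\vartheta[\ell]},\qquad
\ell=\exp\Big(-\frac1{2\sigma^2}\sum_{j\in\omega}\|y_j-A_{t_\omega(j),j}X\|^2\Big).
\end{equation}
For fixed $(\omega,y)$ this is continuous in $\vartheta$. By part 1 it equals the true conditional mean at every limit point. Hence $f_{\hat\vartheta_n}(Y)\to\E[X|Y]$ almost surely, and bounded convergence completes the proof. \hfill$\blacksquare$

\subsection{Proof of Claim~\ref{c:gen}}\label{a:gen}

By \eqref{e:ref}, the map $B\mapsto Bx^\circ$ is injective on each $\Hc_j$. A tensor product of injective linear maps is injective, so $T\mapsto T(x^\circ)^{\otimes|\nu|}$ is injective on $\bigotimes_j\Hc_j^{\otimes\nu_j}$, which contains $\Tc_\nu$. In fixed bases, some maximal minor of $T\mapsto TM_{|\nu|}$ is therefore non-zero at the point mass. This minor is analytic along the family, so its zeros are isolated. There are countably many $\nu$, which proves the first statement.

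Without motion, $T_{\omega,\nu}=\bigotimes_jE_j^{\otimes\nu_j}$. Taking $\omega$ to be the support of $\nu$ gives an anchored pair. As $\nu$ varies with $|\nu|=r$, these maps return every entry of a symmetric $r$-tensor. The map in (C2) is thus injective at the motionless member, and the same argument applies for each $r$. \hfill$\blacksquare$

The following explicit criterion is used in Appendix~\ref{a:cost}.

\begin{lemma}\label{l:diag}
Let $\Hc_j$ consist of complex diagonal multipliers, and let the motion be a translation. If no monomial in the samples of $X$ and their conjugates has mean zero, then (C1) holds. If the characteristic function of the trajectory has no zeros, then (C2) holds.
\end{lemma}
\begin{proof}
Write $T=\sum_lw_l\bigotimes_jB_{l,j}^{\otimes\nu_j}$, and let $a_l$ list the diagonal entries of the $B_{l,j}$. The equation $TM_{|\nu|}=0$ implies $\big(\sum_lw_l\varphi(a_l)\big)\E\varphi(X)=0$ for every monomial $\varphi$ of degree $\nu_j$ in shot $j$ and its conjugate. So all the sums $\sum_lw_l\varphi(a_l)$ vanish. The entries of $T$ are linear combinations of these sums, giving $T=0$.

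For (C2), regard a symmetric tensor as a linear functional on homogeneous polynomials. With $\omega$ the support of $\nu$, the map $T_{\omega,\nu}$ multiplies its value at each such $\varphi$ by a value of the characteristic function, which is non-zero.
\end{proof}

\subsection{Proof of Claim~\ref{c:conf}}\label{a:conf}

Let $\beta_j$ be the vector of centroids of $X_j$, and let $V_j=U(-\beta_j)X_j$. No centroid wraps, so a noise-free shot $U(\delta_t)X_j$ determines $V_j$ and $\beta_j+\delta_t$. After removing the noise as in Appendix~\ref{a:main}, the mask $\{i,\ldots,q\}$ gives the joint distribution of $(V_j,\beta_j+\delta_{j-i+1})_{j\geq i}$. By independence, for every bounded $\psi$ and all $\xi_j$ we know the product
\begin{equation}
\E\Big[\psi(V_i,\ldots,V_q)\exp\Big(\mathrm i\sum_{j\geq i}\xi_j\cdot\beta_j\Big)\Big]\;
\E\Big[\exp\Big(\mathrm i\sum_{j>i}\xi_j\cdot\delta_{j-i+1}\Big)\Big].
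\label{e:prod}
\end{equation}
We use downward induction on $i$. For $i=q$ we observe the distribution of $X_q$. Suppose that the distribution of $(X_j)_{j>i}$ is known, and put $\psi=1$ and $\xi_i=0$ in \eqref{e:prod}. The first factor is then known. It is the characteristic function of a bounded vector, so it is analytic and non-zero on a dense set. Division and continuity determine the second factor.

The second factor is also non-zero on a dense set. Dividing by it determines the first factor for every $\psi$ and $\xi$, and hence the distribution of $(X_j)_{j\geq i}$. At $i=1$ we obtain both distributions in full. \hfill$\blacksquare$

\subsection{Proof of Claim~\ref{c:traj}}\label{a:traj}

White Gaussian noise is invariant under unitary maps, so we may write $Y_j=U(\delta_{t(j)})(X_j+N_j)$ without changing the joint distribution of the image, motion and scan. Let $\beta_j=c(X_j+N_j)$. Define $\zeta^\circ_b$ and $z^\circ_i$ by replacing each measured centroid with its unwrapped value $\beta_j+e\cdot\delta_{t(j)}$.

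Since $u<v$, the absolute values of the two coefficients in \eqref{e:zeta} sum to at most $3$. Also $\tau_i-\tau_0\leq q$. Hence
\begin{equation}
|z_i|\leq3\pi q,\qquad \E\max_i|z_i-z_i^\circ|\leq3q\eta.
\label{e:zb}
\end{equation}

\emph{The anatomy cancels.} Condition on $X$, $N$, the trajectory and the marker positions, which together determine $\Yt$. In an open block, $(u,v)$ is then uniform over the $\binom L2$ pairs. Position $a$ is the earlier one with probability $(L-a)/\binom L2$ and the later one with probability $(a-1)/\binom L2$. Indexing $\beta$ by position within the block, the conditional mean of $\zeta_b^\circ$ is
\begin{equation}
\sum_{a=1}^L\frac{(a-1)(L-a)}{\binom L3}\Big[(\beta_a+e\cdot\delta_{3b})-(\beta_a+e\cdot\delta_{3b-1})\Big]=e\cdot\Delta_{3b-1},
\label{e:cancel}
\end{equation}
because $\sum_a(a-1)(L-a)=\binom L3$. This step assumes nothing about the distribution of the motion.

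\emph{One step represents its segment.} Now condition only on $X$, $N$ and the marker positions. The steps remain exchangeable. Permuting the $\Delta_t$ with $\tau_{l-1}\leq t<\tau_l$ changes none of the $\delta_{\tau_i}$, so it leaves $\Yt$ unchanged. These steps therefore have the same conditional mean given $\Yt$. They include $\Delta_{3b_l-1}$, so \eqref{e:cancel} gives
\begin{equation}
(\tau_l-\tau_{l-1})\,\E[\zeta^\circ_{b_l}|\Yt]=\E[e\cdot(\delta_{\tau_l}-\delta_{\tau_{l-1}})|\Yt].
\end{equation}
Summing over $l$ and using $\delta_1=0$ gives $\E[z^\circ_i|\Yt]=\E[e\cdot\delta_{\tau_i}|\Yt]$. Together with \eqref{e:zb}, this proves \eqref{e:bias}.

Up to a term independent of $f$, the training loss is $\ell_f=q^{-1}\sum_i(f_i^2-2f_iz_i)$, and $|\ell_f|\leq7\pi^2q$. By \eqref{e:bias}, $\E\ell_f$ is within $6\pi q\eta$ of $R(f)-R(0)$. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ every empirical mean of $\ell_f$ is within $7\pi^2q\sqrt{2\log(2|\mathcal F|/\gamma)/n}$ of its expectation. Applying both bounds to $\hat f$ and to the minimizer of $R$ proves \eqref{e:oracle}. \hfill$\blacksquare$

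\subsection{Proof of Claim~\ref{c:det}}\label{a:det}

Let $Q_1$ and $Q_0$ be the distributions of $Y^{-j}$ given $j\in\Omega$ and $j\notin\Omega$. Attach an independent Bernoulli$(\lambda)$ variable $\epsilon_i$ to each position $i$. An acquired shot $l$ reads the element of the sequence with index $\sum_{i<l}\epsilon_i\mathbf 1_{i\in\Omega}$. Position $j$ therefore affects $Y^{-j}$ only through $\epsilon_j\mathbf 1_{j\in\Omega}$. In particular, given $j\in\Omega$ and $S=\{\epsilon_j=0\}$, the distribution of $Y^{-j}$ is $Q_0$. It follows that $(1-\lambda)Q_0\leq Q_1$ and
\begin{equation}
\PP[S\,|\,Y^{-j},j\in\Omega]=(1-\lambda)\frac{dQ_0}{dQ_1}.
\end{equation}
Bayes' rule gives
\begin{equation}
\frac{1-\rho}{\rho}=\frac{1-p_j}{p_j}\,\frac{dQ_0}{dQ_1},
\end{equation}
which proves the identity. Since $dQ_0/dQ_1\leq(1-\lambda)^{-1}$, it also gives $\rho\geq p_j(1-\lambda)/(1-p_j\lambda)\geq p_j(1-\lambda)$.

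On $[p_j(1-\lambda),1]$ we have $|g'|\leq[p_j(1-p_j)(1-\lambda)]^{-1}$. The excess loss is $\varepsilon=\E(\hat\rho-\rho)^2$, and conditioning on $j\in\Omega$ increases this by a factor of at most $1/p_j$. \hfill$\blacksquare$

\subsection{Proof of Claim~\ref{c:cost}}\label{a:cost}

In this appendix we index the true steps by position: for $i\in\Omega'$, $\Delta_i$ is the step just before shot $i$. Thus $\delta_{t(j)}=\sum_{i\leq j,\,i\in\Omega'}\Delta_i$.

\emph{Part 1.} By unitary invariance of both noises, we may write $\Yt_j=U(\delta_{t(j)})\Yt^0_j$ and $Z_j=U(\delta_{t(j)})Z^0_j$, where $\Yt^0$ and $Z^0$ are the motionless input and target. Put $G_i=\Dt_i+\mathbf 1_{i\in\Omega'}\Delta_i$, and put $H_i=\Delta_i-\Dt_i$ for $i\in\Omega'$. Then
\begin{equation}
\Yt'_j=U\Big(\sum_{i\leq j}G_i\Big)\Yt^0_j,\qquad
Z'_j=W_j\,U\Big(\sum_{i\leq j,\,i\in\Omega'}H_i\Big)Z^0_j.
\end{equation}
Given the image, masks and noises, all the $G_i$ and $H_i$ are independent $\mathcal N(0,2s^2I)$ vectors. The second sum has $t(j)-1$ terms, so the mean of its multiplier is $W_j^{-1}$. Averaging over $H$ therefore replaces $Z'$ by $Z^0$. The vector $G$ is independent of $(X,\Yt^0,Z^0)$, and $\Yt'$ is a function of $(G,\Yt^0)$. Result~\ref{r:ssdu} now gives $\E[Z'|\Yt',X]=X$.

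For the second moment, the count $K=|\Omega\cap\{1,\ldots,j-1\}|$ is independent of $Z_j^0$, and
\begin{equation}
\E\, e^{2s^2\kappa^2K}\leq\exp\big(pq(e^{2s^2\kappa^2}-1)\big)\leq e^{7D^2},
\end{equation}
since $e^{2a}-1\leq7a$ on $[0,1]$.

\emph{Part 2.} Write $q=3h$. Let $\gamma_i$ be independent $\mathcal N(0,s^2)$ variables for $h<i\leq2h$, and zero otherwise. Let $\beta_j=\sum_{i\leq j}\gamma_i$ and $X_j=U(\beta_j)\mathbf 1$, where $\mathbf 1$ is the shot whose samples all equal one. Define $\phi=\kappa\beta_{2h}$ modulo $2\pi$, and let $P_\phi$ be the conditional distribution of $X$ given $\phi$. Under $P_\phi$, the samples in question all equal $e^{-\mathrm i\phi}$, so one clean image reveals them. The first $h$ shots are fixed, so $\phi$ is not a global shift.

A monomial in the samples and their conjugates has the form $e^{\mathrm i\langle\xi,\beta\rangle}$. Its conditional mean given $\phi$, multiplied by the positive density of $\phi$, has Fourier coefficients proportional to $\E\exp(\mathrm i\langle\xi,\beta\rangle+\mathrm il\kappa\beta_{2h})$ for $l\in\mathbb Z$. These are positive and have Gaussian decay. The product is thus analytic and not identically zero, so it has finitely many zeros. There are countably many monomials, so Lemma~\ref{l:diag} gives (C1) for almost every $\phi$. It also gives (C2), as the trajectory is Gaussian.

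We next bound the information in one scan when $\phi$ is random. Let $J=\Omega'\cap(h,2h]$. Reveal the mask, the noise, the sums $\gamma_i+\Delta_i$ for $i\in J$, and all remaining $\gamma_i$ and $\Delta_i$ individually. This determines every $\beta_j+\delta_{t(j)}$, and hence the scan. Conditionally, the $\gamma_i$ with $i\in J$ are independent Gaussians with variance $s^2/2$. So $\phi$ is a wrapped Gaussian with variance parameter $V=|J|s^2\kappa^2/2$. By its Fourier series, its total variation distance from the uniform distribution is at most
\begin{equation}
\min\Big\{1,\sum_{l\geq1}e^{-l^2V/2}\Big\}\leq2e^{-V/2}.
\end{equation}
Now $|J|+1$ is at least a Binomial$(h,p)$ variable, and $1-e^{-a/4}\geq a/5$ on $[0,1]$. The mean distance is therefore at most
\begin{equation}
2e^{1/4}\exp(-phs^2\kappa^2/5)\leq3e^{-D^2/15}=:\varepsilon.
\end{equation}
It follows that $(\phi,Y)$ is within $\varepsilon$ of a uniform angle paired with an independent scan, and that $\phi$ is within $\varepsilon$ of uniform. By the triangle inequality, the distribution of $Y$ given $\phi$ is within $2\varepsilon$ of the marginal distribution of $Y$, on average over $\phi$.

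The $n$ training scans and the test scan are independent given $\phi$. Total variation is subadditive over products, so their joint distribution with $\phi$ is within $(2n+3)\varepsilon$ of one in which $\phi$ is uniform and independent of all the scans. Under that distribution, every estimate of $e^{-\mathrm i\phi}$ has mean squared error at least one. Projecting an estimate onto the unit disc does not increase its error, and bounds the squared error by $4$. The actual error is therefore at least $1-4(2n+3)\varepsilon$. \hfill$\blacksquare$

\end{document}
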